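# Grid Size and Universal Consistency of Derivative Based Functional Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers built on spline derivatives of sampled curves are known to be consistent when the number $n$ of curves goes to infinity first and the number $p$ of sampling points second. This paper determines how fast $p$ may grow with $n$ for local averaging classifiers. For nearest neighbors and for the moving window, no growth is slow enough. Averaging the window over its bandwidth gives universal consistency until the kissing number of $\mathbb R^p$ reaches $(\ln n)^{1+o(1)}$, that is, up to $p$ of order $\ln\ln n$. No averaging rule whose weights decrease with distance improves on this order.

## 1 Introduction

Near infrared spectra and similar functional data are often compared through their derivatives. A new curve is then typically labeled by a weighted vote of the training curves close to it [7]. As the curves are only recorded on a grid, the derivatives have to be estimated. Rossi and Villa [13, 14] showed that smoothing splines turn this practice into a consistent procedure: for any consistent multivariate classifier, the risk obtained from $n$ curves and $p$ sampling points satisfies
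$$\lim_{p\to\infty}\lim_{n\to\infty}\mathbb E L(\phi_{n,p})=L^*,$$
where $L^*$ is the Bayes risk of the functional problem. A diagonal argument then gives a sequence $p_n\to\infty$ along which the risk tends to $L^*$. However, this sequence depends on the unknown distribution. Can one sequence serve all distributions, and how fast can it grow?

Earlier works address neighboring questions. For fully observed curves, the moving window and nearest neighbor rules are not universally consistent [1, 5], and Pestov [11] has completed the description of the complete separable metric spaces in which nearest neighbors fail. These failures need infinitely many dimensions, whereas a sampled curve has finitely many at each $n$. Consistency can be recovered by selecting the dimension on a validation set [4, 14], which gives no information on prescribed grids. Forzani, Fraiman and Llop [8] let $n$ and $p$ grow together, but they assume a Besicovitch condition on the distribution.

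This paper answers the question without any assumption on the distribution. Let $\kappa(p)$ be the kissing number of $\mathbb R^p$, the largest number of unit vectors at mutual distances at least 1.

- The nearest neighbor and moving window rules fail along **every** sequence $p_n\to\infty$. For nearest neighbors, this holds even if an oracle chooses $k\le k_n=o(n)$ for each test curve.
- The window rule averaged over a logarithmic range of bandwidths succeeds if $\kappa(p_n)\le(\ln n)^{1-\gamma}$ and fails if $\kappa(p_n)\ge(\ln n)^{1+\gamma}$, for any $\gamma>0$.
- Every averaging rule whose weights decrease with the derivative distance fails if $p_n\ge C\ln\ln n$, where $C$ is an absolute constant.

Section 2 defines the rules. Section 3 collects estimates on splines and on averages over balls. Section 4 proves the positive result and Section 5 the negative ones.

## 2 Setup and notation

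Fix an integer $m\ge1$. As in [13], $\mathcal H$ is the Sobolev space of order $m$ on $[0,1]$, with the Hilbert norm
$$\|x\|^2=\int_0^1(D^mx)^2+\sum_{j=1}^m(B^jx)^2 .$$
The boundary conditions $B^j$ are continuous linear forms that do not all vanish on any nonzero polynomial of degree less than $m$. This norm is equivalent to the usual Sobolev norm.

The pair $(X,Y)$ takes values in $\mathcal H\times\{-1,1\}$, and $(X_i,Y_i)_{i\le n}$ are independent copies of it. We write $\eta(x)=\mathbb E(Y|X=x)$ and denote the misclassification probability by $L$.

**Assumption 1.** *With $n$ curves, the grid is $\tau_n=\{l/p_n:1\le l\le p_n\}$ and the smoothing parameter is $\lambda_n\in(0,1]$. Both are deterministic, with $m\le p_n\to\infty$ and $\lambda_n\to0$.*

This assumption is in force throughout. Put $|x|_{\tau_n}^2=p_n^{-1}\sum_{t\in\tau_n}x(t)^2$. The smoothing spline of $x$ is
$$S_nx=\arg\min_{h\in\mathcal H}\ |x-h|_{\tau_n}^2+\lambda_n\|D^mh\|_{L^2}^2 .$$
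It is a linear function of the values of $x$ on $\tau_n$. Curves are compared through the seminorm $\|x\|_n=\|S_nx\|$, with semi-inner product $\langle\cdot,\cdot\rangle_n$. This is the derivative based metric of [13].

An **averaging rule** computes $V_n(x)=\sum_iW_iY_i$ and predicts $\phi_n(x)=1$ if $V_n(x)\ge0$, and $-1$ otherwise. The weights are nonnegative, sum to one, and are measurable functions of $x,X_1,\dots,X_n$, as in Stone [15]. The rule is **monotone** if
$$\|X_i-x\|_n<\|X_j-x\|_n\ \Longrightarrow\ W_i\ge W_j .$$
This class contains the nearest neighbor rules with nonincreasing rank weights. It also contains the kernel rules with a nonincreasing kernel and any global or local bandwidth computed from the curves. A rule is **universally consistent** if $\mathbb EL(\phi_n)\to L^*$ for every law of $(X,Y)$.

The **moving window** vote $V_{n,r}(x)$ is the mean label of the curves with $\|X_i-x\|_n\le r$, or the mean of all labels if there is no such curve. The **averaged window rule** is the monotone rule given by
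$$\overline V_n(x)=\frac1{J_n}\int_0^{J_n}V_{n,2^{-t}}(x)\,dt,\qquad J_n=\Big\lceil\frac{\log_2n}{2p_n}\Big\rceil .$$

The threshold comes from comparing two quantities. At one bandwidth, a rare set of curves can receive up to $\kappa(p)$ times its share of the votes. Section 3.3 shows that a given set can do so at only about $\kappa(p)$ dyadic bandwidths. On the other hand, $n$ curves allow about $(\ln n)/p$ dyadic bandwidths to be used.

## 3 Smoothing splines and ball averages

### 3.1 The spline metric

**Lemma 1.**

1. *For every $x\in\mathcal H$, $\|S_nx-x\|\to0$. Hence $\Lambda=\sup_n\|S_n\|$ is finite and at least 1.*
2. *There is a constant $c_0$ such that, for all $n$ and $1\le q\le p_n$, some $q$-dimensional subspace $E_{n,q}\subset\mathcal H$ satisfies $\|x\|\le c_0q^{2m}\|x\|_n$ for all $x\in E_{n,q}$.*

*Proof.* Write $\hat x=S_nx$. Comparison with the candidate $h=x$ gives $\|D^m\hat x\|_{L^2}\le\|D^mx\|_{L^2}$ and $|x-\hat x|_{\tau_n}\to0$. By the first bound, $\hat x$ minus its Taylor polynomial of degree $m-1$ at 0 stays bounded in $\mathcal H$, hence in sup norm. This polynomial is therefore bounded for $|\cdot|_{\tau_n}$, which converges to the $L^2$ norm on the finite dimensional space of such polynomials. So $\hat x$ is bounded in $\mathcal H$.

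A weakly convergent subsequence converges uniformly, so its limit is $x$. Thus $\hat x\to x$ weakly, $B^j\hat x\to B^jx$, and $\limsup\|\hat x\|\le\|x\|$. This gives strong convergence. The Banach–Steinhaus theorem bounds $\Lambda$.

For the second statement, let $p=p_n$. The Euler equation of the minimization, tested against $x$, gives
$$|x|_{\tau_n}^2=\frac1p\sum_{t\in\tau_n}\hat x(t)x(t)+\lambda_n\int_0^1D^m\hat x\,D^mx\le c_1\|x\|_n\|x\|.$$
Fix a smooth $\psi$ supported in $(-1/4,1/4)$ and equal to 1 on $[-1/8,1/8]$. For $1\le i\le q$, let $s_i=i\lfloor p/q\rfloor/p$ and $\psi_i(t)=\psi(q(t-s_i))$. These functions have disjoint supports, and each equals 1 on at least $p/(8q)$ grid points. For $x=\sum z_i\psi_i$ we get
$$\|x\|^2\le c_2q^{2m-1}\sum z_i^2\le8c_2q^{2m}|x|_{\tau_n}^2 .$$
The constants $c_1,c_2$ do not depend on $n$ or $q$, so the span of the $\psi_i$ is a suitable space. ∎

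### 3.2 One radius

Let $\mu$ be a probability measure on $\mathbb R^p$. Let $\mathcal B(z,r)$ be the closed ball, and let $A_rf(z)$ be the $\mu$-mean of $f$ over it, defined for $\mu$-almost every $z$.

**Lemma 2.** *The integral $\int_{\mathcal B(y,R)}\mu(\mathcal B(z,r))^{-1}d\mu(z)$ is at most $(1+2R/r)^p$. If $R=r$, it is at most $\kappa(p)$.*

*Proof.* We use the Caro–Wei selection argument. Draw $Z_1,Z_2,\dots$ independently from $\mu$. Keep $Z_i$ if it lies in $\mathcal B(y,R)$ and no earlier point lies in $\mathcal B(Z_i,r)$. The expected number of kept points is
$$\sum_{i\ge1}\int_{\mathcal B(y,R)}\big(1-\mu(\mathcal B(z,r))\big)^{i-1}d\mu(z),$$
which is the integral to be bounded. Kept points are more than $r$ apart, so comparing volumes gives the first bound. If $R=r$, any two of them subtend an angle greater than $60^\circ$ at $y$, which gives the second. ∎

By Fubini's theorem, for $g\ge0$,
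$$\int A_rg\,d\mu\le\kappa(p)\int g\,d\mu,\qquad\int\frac{\mu(\mathcal B(z,2r))}{\mu(\mathcal B(z,r))}\,d\mu(z)\le5^p.\tag{1}$$
The first inequality is due to Aldaz [2].

### 3.3 Many radii

The factor $\kappa(p)$ in (1) is useless when $p$ grows. It disappears after averaging over enough radii. Put $\overline A=J^{-1}\int_0^JA_{2^{-t}}\,dt$.

**Proposition 1.** *For every $\mu$, every Borel $f$ with $0\le f\le1$, and all integers $J,s\ge1$,*
$$\Big|\int\overline Af\,d\mu-\int f\,d\mu\Big|\le\sqrt{\frac{2s\,\kappa(p)}J}+15\,p^{3/2}2^{-s}.$$

The proof compares ball averages with the martingale of a random partition, a device used for maximal inequalities by Naor and Tao [10].

*Proof.* Let $\theta=2\sqrt p\,2^{-s}$. The bound is trivial unless $\theta\le1/2$, which we assume. For $j\ge-s$, let $\mathcal P_j$ be the dyadic partition into cubes of side $2^{-j}$. Shift all these partitions by one vector, uniform on $[0,2^s)^p$, and let $f_j=\mathbb E_\mu(f|\mathcal P_j)$. For $r=2^{-t}$ and $j=\lfloor t\rfloor$, write
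$$A_rf-f_{j-s}=A_r(f-f_{j+s})+A_r(f_{j+s}-f_{j-s})+(A_rf_{j-s}-f_{j-s}).$$
Since $\int f_{j-s}\,d\mu=\int f\,d\mu$, it suffices to bound the absolute value of each term, averaged over $z\sim\mu$, over $t\in[0,J)$ and over the shift.

*First term.* The cells of $\mathcal P_{j+s}$ have diameter at most $\theta r$. Those meeting $\mathcal B(z,(1-\theta)r)$ lie inside $\mathcal B(z,r)$, and $f-f_{j+s}$ integrates to zero on them. Put $\ell_z(t)=-\ln\mu(\mathcal B(z,2^{-t}))$. As $2^{-2\theta}\le1-\theta$,
$$|A_r(f-f_{j+s})(z)|\le1-\frac{\mu(\mathcal B(z,2^{-2\theta}r))}{\mu(\mathcal B(z,r))}\le\ell_z(t+2\theta)-\ell_z(t).$$
The function $\ell_z$ is nondecreasing, so the integral of the right side over $[0,J)$ is at most $2\theta(\ell_z(J+1)-\ell_z(0))$. By (1) and Jensen's inequality, each increment $\ell_z(i+1)-\ell_z(i)$ has $\mu$-mean at most $p\ln5$. The first term thus contributes at most $4\theta p\ln5\le13p^{3/2}2^{-s}$.

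*Second term.* By Jensen's inequality and (1), its $L^1(\mu)$ norm is at most $\sqrt{\kappa(p)}\,\|f_{j+s}-f_{j-s}\|_{L^2(\mu)}$. Martingale increments are orthogonal, so
$$\sum_{j=0}^{J-1}\|f_{j+s}-f_{j-s}\|_{L^2(\mu)}^2\le2s.$$
By Cauchy–Schwarz, the contribution is at most $\sqrt{2s\kappa(p)/J}$.

*Third term.* It is bounded by 1, and it vanishes when $\mathcal B(z,r)$ lies in one cell of $\mathcal P_{j-s}$. This fails with probability at most $2p2^{-s}$ over the shift. ∎

## 4 Consistency

### 4.1 Sampling error

Identify the range of $S_n$ isometrically with $\mathbb R^{p_n}$. Let $\mu$ be the law of $Z=S_nX$, let $\eta_n(z)=\mathbb E(Y|Z=z)$, and define $\overline A$ with $J=J_n$.

**Lemma 3.** *If $p_n=o(\ln n)$, then $\mathbb E|\overline V_n(X)-\overline A\eta_n(Z)|\to0$.*

*Proof.* Fix $r\in[2^{-J_n},1]$. Given $Z$ and the number $N$ of curves in the window, the mean square of $V_{n,r}(X)-A_r\eta_n(Z)$ is at most $4/(N+1)$. As $N$ is binomial given $Z$, we have $\mathbb E((N+1)^{-1}|Z)\le1/(n\mu(\mathcal B(Z,r)))$. For any $R>0$, Lemma 2 and the bound $2^{J_np_n}\le2^{p_n}\sqrt n$ give
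$$\mathbb E\big(V_{n,r}(X)-A_r\eta_n(Z)\big)^2\le4P(\Lambda\|X\|>R)+\frac{4(2+4R)^{p_n}}{\sqrt n}.$$
This is uniform in $r$. Let $n\to\infty$ and then $R\to\infty$. ∎

### 4.2 The averaged window rule

**Theorem 1.** *If $\kappa(p_n)\,p_n\ln p_n=o(\ln n)$, the averaged window rule is universally consistent.*

*Proof.* The excess risk is at most $\mathbb E|\overline V_n(X)-\eta(X)|$. By Lemma 3, it suffices to show that $\mathbb E|\overline A\eta_n(Z)-\eta(X)|\to0$.

Given $\varepsilon>0$, choose a Lipschitz $g:\mathcal H\to[-1,1]$ with $\mathbb E|g(X)-\eta(X)|<\varepsilon$. By Lemma 1, $\mathbb E|g(Z)-\eta(X)|\le\varepsilon$ for large $n$. Conditioning on $Z$ then shows that $f=|\eta_n-g|/2$ satisfies $2\int f\,d\mu\le\varepsilon$. Now
$$|\overline A\eta_n(Z)-\eta(X)|\le2\overline Af(Z)+|\overline Ag(Z)-g(Z)|+|g(Z)-\eta(X)|.$$
The middle term is at most $2\,\mathrm{Lip}(g)/J_n$, which tends to 0. With $s=\lceil2\log_2p_n\rceil$, both error terms of Proposition 1 tend to 0, so $2\,\mathbb E\overline Af(Z)\le\varepsilon+o(1)$. The right side therefore has mean at most $2\varepsilon+o(1)$. ∎

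## 5 Inconsistency

The counterexamples place a rare class at points that are close to many mutually distant points of the other class. This idea goes back to Preiss [12] and is used in [5, 11]. Here it must be carried out within the $p_n$ dimensions that the spline sees, and with one law for infinitely many grids.

### 5.1 All monotone rules on fine grids

A rule is **local** for a given law if, for every $r>0$, the total weight of the curves with $\|X_i-X\|_n>r$ tends to 0 in probability.

**Theorem 2.** *Let $C=2\cdot10^9$, and suppose that $p_n\ge C\ln\ln n$ infinitely often. Then no monotone averaging rule is universally consistent.*

*Moreover, for each $\varepsilon\in(0,1)$ there is a law with $X$ bounded and $L^*=0$ under which every local monotone rule has $\limsup\mathbb EL(\phi_n)\ge1-\varepsilon$. This holds even if the weights depend on the labels.*

The law is carried by a tree of curves. Consider infinite words $\omega$ whose $l$-th letter lies in $\{1,\dots,l^4\}$. The *index* of $\omega$ at level $l$ is $\iota_l(\omega)=(l;\omega_{l-19},\dots,\omega_l)$, where letters in nonpositive positions are omitted. Write $|\iota|$ for the level of an index. There are at most $l^{81}$ indices of level at most $l$. Given curves $u_\iota$, put
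$$x_k(\omega)=\sum_{l\le k}u_{\iota_l(\omega)},\qquad0\le k\le\infty .$$
Let $\delta=10^{-3}$. The family is *regular to depth $d$* for a semi-inner product if there are numbers $a_l$, with $a_0=1$ and $0.8\le a_l/a_{l-1}\le0.9$, such that the Gram matrix of $(u_\iota/a_{|\iota|})_{|\iota|\le d}$ is entrywise within $\delta$ of the identity.

**Lemma 4.** *Suppose the family is regular to depth $d\le\infty$, with seminorm $|\cdot|$. If the longest common prefix of two distinct words $\omega,\omega'$ has length $i\le d-20$, then*
$$|x_d(\omega)-x_d(\omega')|>\max\big(0.8^i,\ |x_d(\omega)-x_{i-1}(\omega)|\big).$$

*Proof.* Note that $i\ge1$, as the first letter has only one value. The indices of the two words agree up to level $i$ and differ at levels $i+1,\dots,i+20$. Summing geometric series gives
$$\sigma:=\sum_{l=i+1}^{i+20}a_l^2\ge1.7a_i^2,\qquad\sum_{l>i+20}a_l^2\le0.1a_i^2,\qquad\sum_{l>i}a_l\le9a_i .$$
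Expanding the squares, we obtain
$$|x_d(\omega)-x_d(\omega')|^2\ge2\sigma-\delta(18a_i)^2\ge\sigma+1.3a_i^2,$$
$$|x_d(\omega)-x_{i-1}(\omega)|^2\le\sigma+1.1a_i^2+\delta(10a_i)^2=\sigma+1.2a_i^2 .$$
Finally, $a_i\ge0.8^i$. ∎

Smoothing distorts distances, so the tree has to be regular for many metrics at once. We achieve this by adding components that vanish on the grid.

**Lemma 5.** *Under the hypothesis of Theorem 2, there are curves $u_\iota$ and integers $n_1<n_2<\cdots$ such that, with $d_j=\lceil\ln n_j\rceil$:*

1. *$\|u_\iota\|=0.9^{|\iota|}$, and the family is regular to infinite depth for $\|\cdot\|$;*
2. *it is regular to depth $d_j$ for $\|\cdot\|_{n_j}$;*
3. *$u_\iota$ vanishes on $\tau_{n_j}$ whenever $|\iota|>d_j$.*

*Proof.* Set $d_0=0$ and $q_l=\lceil1400\,\delta^{-2}\ln l\rceil$. Suppose the levels up to $d=d_{j-1}$ are built. The induction hypothesis is that the vectors $e_\iota=u_\iota/0.9^{|\iota|}$, $|\iota|\le d$, are unit vectors whose pairwise inner products are at most $\delta/2$ in absolute value.

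Let $\mathcal H'$ be the space of curves vanishing on $\tau_{n_1},\dots,\tau_{n_{j-1}}$, and let $\nu$ be its finite codimension. Put $a_l=0.9^l$ for $l\le d$ and $a_l=0.9^d\,0.8^{l-d}$ for $l>d$. Choose $d'>d$ such that
$$q_l\ge2\nu\quad\text{and}\quad c_0q_l^{2m}a_l\le\tfrac\delta2\,0.9^l\qquad\text{for all }l>d'.\tag{2}$$

*Step 1.* For $d<|\iota|\le d'$, choose $e_\iota\in\mathcal H'$ orthonormal and orthogonal to the earlier ones. Then choose $n=n_j>n_{j-1}$ with $p_n\ge C\ln\ln n$. Take it so large that $d_j>d'$, that $q_{d_j}\le p_n$, and that the Gram matrix of $(e_\iota)_{|\iota|\le d'}$ for $\langle\cdot,\cdot\rangle_n$ is entrywise within $\delta$ of the identity. Lemma 1 makes this possible.

*Step 2.* For $d'<l=|\iota|\le d_j$, choose the $e_\iota\in E_{n,q_l}\cap\mathcal H'$ one at a time, in order of level. We require $\|e_\iota\|_n=1$ and $|\langle e_\iota,e_{\iota'}\rangle_n|\le\delta$ for every earlier $\iota'$.

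Such a vector exists. The space has dimension $k\ge q_l/2$, and $\|\cdot\|_n$ is a Euclidean norm on it. A uniform unit vector $e$ in dimension $k$ satisfies $P(|\langle e,w\rangle|>t|w|)\le2\exp(-kt^2/2)$ [3]. Since $\|e_{\iota'}\|_n\le2$, some constraint fails with probability at most $2l^{81}\exp(-q_l\delta^2/16)<1$.

By Lemma 1 and (2), these vectors satisfy $a_l\|e_\iota\|\le\frac\delta2\,0.9^l$.

*Step 3.* For $d<|\iota|\le d_j$, choose orthonormal $f_\iota\in\mathcal H'$ that vanish on $\tau_n$ and are orthogonal to all the $e_{\iota'}$. Set
$$u_\iota=a_{|\iota|}e_\iota+\beta_\iota f_\iota,$$
with $\beta_\iota\ge0$ chosen so that $\|u_\iota\|=0.9^{|\iota|}$. Since $S_nf_\iota=0$, property 2 holds.

For $\iota\ne\iota'$ we have $\langle u_\iota,u_{\iota'}\rangle=a_{|\iota|}a_{|\iota'|}\langle e_\iota,e_{\iota'}\rangle$. This is zero if the larger level lies in $(d,d']$. If the larger level exceeds $d'$, Cauchy–Schwarz bounds it by $\frac\delta2\,0.9^{|\iota|+|\iota'|}$ in absolute value. The induction hypothesis is thus preserved, which gives property 1. Property 3 holds because all new curves lie in $\mathcal H'$. ∎

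*Proof of Theorem 2.* Let $\omega$ have independent uniform letters. Let $K$ be independent of $\omega$, with $P(K=k)=\varepsilon/(k(k+1))$ for $k\ge1$ and $P(K=\infty)=1-\varepsilon$. Put $X=x_K(\omega)$, and let $Y=1$ exactly when $K=\infty$. Then $\|X\|\le9$. By Lemma 4 the map $x_\infty$ is injective, so the positive class has no atom. The negative class is countable, hence $L^*=0$.

Take $n=n_j$ and $d=d_j$, so that $S_nx_\infty=S_nx_d$. Condition on a positive test curve with word $\omega$. For $i\ge2$, define two counts:

- $N_i^+$ counts the positive training curves whose word shares its first $i$ letters with $\omega$.
- $N_i^-$ counts the training curves with $K=i-1$ whose word shares its first $i-1$ letters with $\omega$. They all equal $x_{i-1}(\omega)$.

The ratio of the two underlying probabilities is at most $1/(\varepsilon i^2)$. Given $N_i^++N_i^-$, the count $N_i^+$ is binomial, and Markov's inequality gives $P(3N_i^+>N_i^-)\le4/(\varepsilon i^2)$. Also $P(N_{d-19}^+>0)\le n/((d-19)!)^4\to0$. So for fixed $i_0\ge1$, with probability at least $1-4/(\varepsilon i_0)-o(1)$,
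$$N_{d-19}^+=0\quad\text{and}\quad3N_i^+\le N_i^-\ \text{ for all }i>i_0.\tag{3}$$

Assume (3). Order the training curves by increasing distance to $X$, breaking ties by decreasing weight. The weights are then nonincreasing. Consider an initial segment of this list lying within distance $r=0.8^{i_0}$ of $X$.

If the segment contains positive curves, let $i$ be the shortest length of their common prefixes with $\omega$. Then $i\le d-20$ by (3). Lemma 4 shows that $i>i_0$. It also shows that the $N_i^-$ copies of $x_{i-1}(\omega)$ are strictly closer to $X$ than some member of the segment, so they belong to it. The segment has at most $N_i^+$ positive curves.

Every such segment therefore has mean label at most $-1/2$. If $F$ is the total weight beyond distance $r$, summation by parts gives
$$V_n(X)\le-\tfrac12(1-F)+F,$$
which is negative when $F<1/3$. For a local rule, $F\to0$ in probability. Letting $j\to\infty$ and then $i_0\to\infty$ proves the second assertion.

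It remains to show that a universally consistent averaging rule is local, an analogue of a necessary condition in [15]. Fix the law of $X$, a radius $r>0$ and $\alpha\in(0,1)$. Partition $\mathcal H$ into countably many Borel sets of diameter at most $r/\Lambda$. For one such set $G$, let $F_G$ be the total weight of the curves outside $G$. Its joint law with $X$ does not depend on the labels.

Relabel the problem so that $\eta=\alpha$ on $G$ and $\eta=-1$ elsewhere. If $F_G\ge2\alpha$, the conditional mean of $V_n(X)$ given the curves is at most $-\alpha$. As $V_n\ge-1$, the vote is then negative with conditional probability at least $\alpha$. The excess risk is therefore at least $\alpha^2P(X\in G,F_G\ge2\alpha)$, and this probability must tend to 0. On $\{X\in G\}$, the weight beyond distance $r$ is at most $F_G$. Summing over $G$ by dominated convergence gives locality. ∎

### 5.2 Stacking finite examples

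The two remaining theorems share a construction. Fix $\varepsilon\in(0,1)$ and put $\varepsilon_j=\varepsilon2^{-j}$. We build $X=\sum_j\xi_j$ from independent, finitely valued curves $\xi_j$, together with sample sizes $n_1<n_2<\cdots$. Some values of $\xi_j$, of total probability $\varepsilon_j$, are called *marked*.

At stage $j$, the sum $T_j=\xi_1+\dots+\xi_{j-1}$ has finitely many values. They have probabilities at least $\pi_j>0$ and mutual distances at least $\Delta_j\in(0,1]$. By Lemma 1, their $\|\cdot\|_n$ distances are at least $\Delta_j/2$ for large $n$, and we take $n_j$ that large. Let $\mathcal H'$ and $\nu$ be defined from the earlier grids as in Lemma 5. We require that

- $\xi_j$ takes values in a subspace of $\mathcal H'$ on which $\|\cdot\|_{n_j}$ is a norm;
- $\|\xi_j\|\le\rho_j:=2^{-j}\Delta_j/(8\Lambda)$.

Then $X$ is bounded, and $S_{n_j}X=S_{n_j}(T_j+\xi_j)$. Call a *cluster* the set of curves sharing a value of $T_j$. For $\|\cdot\|_{n_j}$, clusters have diameter at most $\Delta_j/8$ and are more than $\Delta_j/4$ apart. All of $\pi_j,\Delta_j,\rho_j,\nu$ are fixed before $n_j$ is chosen.

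The values of $X$ on $\tau_{n_1},\tau_{n_2},\dots$ determine $\xi_1,\xi_2,\dots$ successively. We may therefore call $X$ *marked* if some $\xi_j$ is marked. This has probability at most $\varepsilon$. We set $\eta=-1$ on marked curves and $\eta=\alpha$ on the others, for some $\alpha\in(0,1]$.

### 5.3 The classical rules on arbitrary grids

**Theorem 3.** *Let $p_n\to\infty$ at any speed, and let $\varepsilon\in(0,1)$.*

1. *If $0<h_n\to0$, there is a law with $X$ bounded and $L^*=0$ for which the moving window rule of bandwidth $h_n$ has $\limsup\mathbb EL(\phi_n)\ge1-\varepsilon$.*
2. *If $k_n=o(n)$, there is a law with $X$ bounded and $L^*=0$ for which*
$$\limsup_nP\big(\text{for every }k\le k_n,\text{ the }k\text{-nearest neighbor rule misclassifies }X\big)\ge1-\varepsilon .$$

*Proof.* Take $\alpha=1$. At stage $j$, fix an integer $q\ge\max(3,j/\varepsilon_j)$ and a $q$-dimensional subspace of $\mathcal H'$. For large $n=n_j$, Lemma 1 gives it a basis $e_1,\dots,e_q$, orthonormal for $\langle\cdot,\cdot\rangle_n$, with $\|e_a\|\le2$. Each curve receives a type $a$, equal to 0 (marked) with probability $\varepsilon_j$ and otherwise uniform on $\{1,\dots,q\}$. For fixed $a\ge1$, a curve conditioned to have type in $\{0,a\}$ has type $a$ with probability at most $1/j$.

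(1) Let $\xi_j=0$ for type 0, and $\xi_j=h_ne_a$ otherwise. Take $n$ so large that $2h_n\le\rho_j$ and $(1-\pi_j\varepsilon_j)^n\le1/j$. The window around a test curve of type $a\ge1$ contains exactly the curves of its cluster with type 0 or $a$. It is empty with probability at most $1/j$. By Markov's inequality, type 0 has a strict majority in it with probability at least $1-3/j$. The risk is thus at least $1-\varepsilon-3/j$.

(2) Put $e_0=e_1+\dots+e_q$ and $\xi_j=\frac12\rho_jq^{-I}e_a$, where $I$ is uniform on $\{1,\dots,n^3\}$ and independent of the type. With probability at least $1-1/n$, the exponents of the $n+1$ curves are distinct.

Take a test curve with parameters $(I,a)$, $a\ge1$, and a curve of the same cluster with parameters $(I',a')$, $I'\ne I$. Their squared distance is $\frac14\rho_j^2(q^{-2I}+\Gamma)$, where
$$\Gamma=q^{-I-I'}\big(q^{I-I'}\|e_{a'}\|_n^2-2\langle e_a,e_{a'}\rangle_n\big).$$
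Call the second curve *eligible* if $I'>I$ and $a'\in\{0,a\}$. In that case $-2q^{-I-I'}<\Gamma\le-q^{-I-I'}$. In every other case $\Gamma>0$. So the eligible curves are the nearest neighbors, ranked by increasing exponent regardless of their types.

If $I\le(1-1/j)n^3$, each training curve is eligible with probability at least $\pi_j\varepsilon_j/j$. Since $k_n=o(n)$, for large $n$ the probability of having fewer than $k_n$ eligible curves is at most $2/j$.

Given the test curve, the exponents and the set of eligible curves, the types of the eligible curves are independent. Each differs from 0 with the same probability, at most $1/j$. Running means of i.i.d. variables form a reverse martingale. By Doob's inequality, the proportion of nonzero types reaches $1/2$ in some initial segment with probability at most $2/j$. The event of the theorem therefore has probability at least $1-\varepsilon-4/j-1/n_j$. ∎

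### 5.4 Sharpness of the kissing number

**Theorem 4.** *If $\kappa(p_n)\ge(\ln n)^{1+\gamma}$ infinitely often for some $\gamma>0$, the averaged window rule is not universally consistent.*

*Proof.* By Theorem 2, we may assume that $p_n\le C\ln\ln n$ for large $n$. Then Lemma 3 applies. We use Section 5.2 with $\varepsilon=1/2$, choosing each $n=n_j$ among the integers of the hypothesis. Write $p=p_n$ and $J=J_n$.

*A configuration with some slack.* We use the classical restriction of a spherical code to a cap. Fix $t\in(0,1)$ with $(1-t^2)^{C/2}\ge e^{-\gamma/3}$. Then fix an integer $b\ge2$ such that $\theta=2^{-b}$ satisfies
$$(1+8\theta)^2\le\frac{1-t^2/4}{1-t^2}.$$
Start from $\kappa(p)$ unit vectors at mutual distances at least 1. For a unit vector $v$, the cap $\{w:\langle w,v\rangle\ge t\}$ has normalized measure $(1-t^2)^{p/2+o(p)}$. By averaging over $v$, some cap contains at least this proportion of the vectors. They lie within $\sqrt{1-t^2}$ of $tv$.

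A fraction of these, depending only on $\nu$ and $t$, have their first $\nu$ coordinates in a common set of diameter $t/2$. Delete these coordinates, translate and rescale. For large $n$, we obtain $M\ge(\ln n)^{1+\gamma/2}$ points in the unit ball of $\mathbb R^{p-\nu}$, at mutual distances at least $1+8\theta$. We realize them as curves $w_1,\dots,w_M$ in $(E_{n,p}\cap\mathcal H',\|\cdot\|_n)$. The triangle inequality gives $\|w_a\|_n\ge8\theta$.

*The curve $\xi_j$.* Let $d=\lfloor J/(2b)\rfloor$, let $\omega$ be uniform on $\{1,\dots,M\}^d$, and put
$$y_k(\omega)=\sum_{l=1}^k\theta^{d+l}w_{\omega_l}.$$
Set $\xi_j=y_K(\omega)$, with $K$ independent of $\omega$. With probability $1-\varepsilon_j$, $K=d$. Otherwise $K$ is uniform on $\{0,\dots,d-1\}$ and the value is marked. By Lemma 1, $\|\xi_j\|\le c_0p^{2m}\theta^d$. Since $d$ is at least of order $\ln n/\ln\ln n$, for large $n$ this bound is below $\rho_j$, and $\theta^d<\Delta_j/4$.

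Summing geometric tails gives, for $1\le l\le d$,
$$0<\|y_d(\omega)-y_{l-1}(\omega)\|_n\le(1+2\theta)\theta^{d+l}.$$
Likewise, if $k\ge l$ and $\omega'$ differs from $\omega$ within the first $l$ letters,
$$\|y_d(\omega)-y_k(\omega')\|_n\ge(1+4\theta)\theta^{d+l}.$$
In particular, marked and unmarked values are distinct.

*The vote.* Consider a ball around an unmarked test curve, of radius
$$r\in\big[(1+2\theta)\theta^{d+l},\ (1+4\theta)\theta^{d+l}\big),\qquad1\le l\le d.\tag{4}$$
It meets only one cluster. Relative to that cluster, its curves with $K=d$ have mass at most $M^{-l}$, while those with $K<d$ have mass at least $(\varepsilon_j/d)M^{-(l-1)}$. For large $n$ we have $\varepsilon_jM/d\ge3$, so $A_r\eta_n(Z)\le-1/2$.

The intervals (4) are disjoint and lie in $[2^{-J},1]$. On the logarithmic scale they fill, for large $n$, a fraction of this range at least
$$\zeta=\frac1{4b}\log_2\frac{1+4\theta}{1+2\theta},$$
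which does not depend on $j$. At all other radii, $A_r\eta_n\le\alpha$.

Choose $\alpha=\zeta/4$. Then $\overline A\eta_n(Z)\le\alpha-\zeta/2=-\alpha$ at every unmarked test curve. By Lemma 3, along $(n_j)$ the rule predicts $-1$ on such curves with probability tending to 1, whereas the Bayes decision is $+1$. The excess risk is at least $\alpha/2-o(1)$. ∎

### 5.5 Putting the results together

For large $p$, the Chabauty–Shannon–Wyner and Kabatiansky–Levenshtein bounds give $2^{0.207p}\le\kappa(p)\le2^{0.402p}$ [6]. Theorems 1, 2 and 4 then yield the following statement.

**Corollary 1.** *For any derivative order $m$, any boundary conditions and any smoothing parameters satisfying Assumption 1:*

1. *The averaged window rule is universally consistent if $\limsup\frac{\ln\kappa(p_n)}{\ln\ln n}<1$, and is not if this upper limit exceeds 1. In particular, it is universally consistent if $p_n\le3.5\ln\ln n$ for large $n$, and is not if $p_n\ge7\ln\ln n$ infinitely often.*
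2. *The largest growth of $p_n$ for which some monotone averaging rule is universally consistent has order $\ln\ln n$.*

The first statement locates the threshold of one rule to first order in terms of $\kappa$. The second determines only the order of magnitude for the whole class: the constant $C$ has not been optimized, and its best value is left open.

The obstruction is not a loss of information. Take a dense sequence in $\mathcal H$, and let $\Pi_n(x)$ be the term closest to $S_nx$ among its first $\lceil\sqrt n\,\rceil$ terms. Vote among the curves with $\Pi_n(X_i)=\Pi_n(x)$, in the manner of the prototype rules of [9]. Since $\Pi_n(X)\to X$, the Lipschitz approximation used for Theorem 1 shows that $\mathbb E(Y|\Pi_n(X))\to\eta(X)$ in $L^1$. As in Lemma 3, the mean squared sampling error is at most $4\lceil\sqrt n\,\rceil/n$. This rule, which is not monotone, is therefore universally consistent for every $p_n\to\infty$. The $\ln\ln n$ limit comes from requiring that a closer curve never count less than a more distant one.
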